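\documentclass[10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title[Oracle properties by a single comparison]{Oracle properties of Bridge-type estimators\\ by a single comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the oracle properties of the Bridge-type estimator with multiple penalties and mixed rates, due to De Gregorio and Iafrate. We take a ball in the true submodel, centered at the oracle least squares estimator, and compare the Bridge-type estimator with the nearest point of this ball. One deterministic inequality shows that the two coincide. The rate, the selection of the model and the limit law can all be read from this fact. The argument uses no first-order conditions and no preliminary consistency result. It also allows smaller weights on the null coefficients and a limit matrix which is not block diagonal.

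The corresponding result for ergodic diffusions, including the moment bounds, follows.
\end{abstract}

\maketitle

\section{Introduction}

When a parametric model is sparse, one wants to find its nonzero coefficients and to estimate them accurately. Penalized methods do both through one minimization. In the linear model with response $y$ and design ${\bf X}$, the Bridge estimator \cite{frank} minimizes
$$|y-{\bf X}\theta|^2+\lambda\sum_{j}|\theta_j|^q,$$
and $q=1$ gives the LASSO \cite{tib}. Following \cite{fan}, a procedure is said to have the oracle properties if
\begin{itemize}
\item[i)] it sets the null coefficients to zero with probability tending to one;
\item[ii)] it estimates the other coefficients with the rate and the Gaussian limit that would be available if the true submodel were known.
\end{itemize}
Zou \cite{zou} obtained these properties for the LASSO with data-driven weights. Wang and Leng \cite{wang} treated a general loss by replacing it with a quadratic form centered at an initial estimator, and Suzuki and Yoshida \cite{suz} combined this device with $\ell^q$ penalties, $0<q\le1$. De Gregorio and Iafrate \cite{dgi} allowed several groups of parameters, each with its own exponent and its own rate of convergence. Their main result, Theorems 1--3 of \cite{dgi}, is the subject of this paper.

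The closest earlier proofs are those of \cite{suz} and \cite{dgi}. They have three stages, each resting on the previous ones. A comparison with the true value gives the rate. The rate and the first-order conditions in the null coordinates give sparsity. Then the first-order conditions in the other coordinates are solved, which in \cite{dgi} involves a block expansion of the objective function. For a general quasi-likelihood, Kinoshita and Yoshida \cite{kin} also begin with the rate. They obtain sparsity by erasing the null coordinates of the estimator, and the limit law from the weak convergence of random fields.

A more direct kind of result is known for penalties which are constant away from the origin: the global minimizer equals the oracle least squares estimator (see \cite{kim} and the discussion in \cite{zhang}). This fails for Bridge penalties, which also shrink the nonzero coefficients. Our observation is that it becomes true, with a very short proof, when the oracle estimator is replaced by a \emph{ball} around it in the true submodel. We choose the radius to match the slope of the penalty on the nonzero coefficients. When the estimator is moved to the nearest point of the ball, the gain in the quadratic term cancels the cost of moving along the submodel. What remains is at most proportional to the distance from the submodel, and the penalty on the null coefficients outweighs it. So the estimator lies in the ball, and the three stages become one. Nothing is differentiated, and the groups play no role.

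Several ingredients are borrowed. The scalar inequality \eqref{eq:scalar} and the comparison with the true value, which we keep for Theorem \ref{th:cons} because it applies to any parameter set, are in \cite{suz}. Comparing a minimizer with its nearest point in a set is the usual way to prove that a penalty is exact \cite{clarke}. Balls around the minimizer of a quadratic approximation appear in the argmin lemma of Hjort and Pollard \cite{hp} for convex criteria. Our contribution is the choice of the ball and the resulting cancellation \eqref{eq:key}, which we have not seen elsewhere.

Section \ref{sec2} recalls the estimator. Section \ref{sec3} states the oracle properties and discusses two hypotheses left implicit in \cite{dgi}. Section \ref{sec4} treats diffusions. The proofs, which use no result from the works cited above, are in Section \ref{sec5}.

\section{The adaptive Bridge-type estimator}\label{sec2}

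The parameter $\theta=(\theta^1,\dots,\theta^m)'$ ranges over $\Theta=\Theta_1\times\dots\times\Theta_m\subset\re^{\mathfrak p}$, where $\Theta_i\subset\re^{p_i}$ is bounded and convex and $\mathfrak p=\sum_i p_i$. The true value $\theta_0\in\Theta$ has $\mathfrak p^0$ nonzero coordinates. We are given an initial estimator $\tilde\theta_n$, a symmetric and almost surely positive definite random matrix $\hat G_n$, exponents $q_i\in(0,1]$ and positive random weights $\lambda^i_{n,j}$.

\begin{definition}[\cite{dgi}]
An adaptive Bridge-type estimator is a measurable minimizer $\hat\theta_n$, over $\overline\Theta$, of
\begin{equation}\label{eq:obj}
\mathcal F_n(\theta):=(\theta-\tilde\theta_n)'\hat G_n(\theta-\tilde\theta_n)+\sum_{i=1}^m\sum_{j=1}^{p_i}\lambda^i_{n,j}|\theta^i_j|^{q_i}.
\end{equation}
\end{definition}

For $x\in\re^{\mathfrak p}$, let $x_\star$ and $x_\bullet$ be the subvectors formed by the coordinates where $\theta_0$ is nonzero and zero, respectively. Let $J$ be the $\mathfrak p^0\times\mathfrak p$ matrix such that $Jx=x_\star$. The true submodel is the subspace
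$$V:=\{x\in\re^{\mathfrak p}:x_\bullet=0\}.$$

\section{Oracle properties}\label{sec3}

Let $r_n^1,\dots,r_n^m$ be positive sequences tending to zero, and put
$$A_n:=\diag(r_n^1{\bf I}_{p_1},\dots,r_n^m{\bf I}_{p_m}),\qquad a_n^i:=\max_{j:\,\theta^i_{0,j}\ne0}\lambda^i_{n,j},\qquad b_n^i:=\min_{j:\,\theta^i_{0,j}=0}\lambda^i_{n,j}.$$
Throughout, $\max\emptyset=0$, $\min\emptyset=\infty$ and $\infty\cdot0=0$. The following assumptions are those of \cite{dgi}, with the same labels.
\begin{itemize}
\item[A1.] $\hat{\mathfrak D}_n:=A_n\hat G_nA_n\pto G$, where $G$ is a symmetric positive definite random matrix.
\item[A2.] $z_n:=A_n^{-1}(\tilde\theta_n-\theta_0)=O_p(1)$.
\item[A3.] $z_n\dto N_{\mathfrak p}(0,\Gamma^{-1})$, where $\Gamma$ is symmetric and positive definite.
\item[B1.] $r_n^ia_n^i=O_p(1)$ for all $i$.
\item[B2.] $r_n^ia_n^i=o_p(1)$ for all $i$.
\item[B3.] $(r_n^i)^{2-q_i}b_n^i\pto\infty$ for all $i$.
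\item[C1.] A1 holds with $G=\diag(G^{11},\dots,G^{mm})$, where $G^{ii}$ is $p_i\times p_i$.
\end{itemize}
In place of B3 we only need the following condition, the analogue of [A6] in \cite{kin}. It is implied by B3, since $q_i\le2-q_i$.
\begin{itemize}
\item[B3$'$.] $(r_n^i)^{q_i}b_n^i\pto\infty$ for all $i$.
\end{itemize}
The first-order conditions in \cite{dgi} presuppose that $\theta_0$ is an interior point of $\Theta$. We ask for less, and Remark \ref{rem:A0} shows that some such condition is necessary.
\begin{itemize}
\item[A0.] $\overline\Theta$ contains all points of $V$ sufficiently close to $\theta_0$.
\end{itemize}

\begin{theorem}[Consistency]\label{th:cons}
Under A1, A2 and B1,
$$A_n^{-1}(\hat\theta_n-\theta_0)=O_p(1).$$
\end{theorem}

\begin{theorem}[Selection consistency]\label{th:sc}
Under A0, A1, A2, B1 and B3$'$,
$$P(\hat\theta_{n\bullet}=0)\longrightarrow1.$$
\end{theorem}

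To describe the nonzero coordinates, put $\mathfrak G:=(JGJ')^{-1}JG$.

\begin{theorem}[Asymptotic normality]\label{th:an}
Under A0, A1, A2, B2 and B3$'$,
\begin{equation}\label{eq:lin}
\big(A_n^{-1}(\hat\theta_n-\theta_0)\big)_\star-\mathfrak G z_n\pto0.
\end{equation}
If moreover A3 holds and $\mathfrak G$ is nonrandom, then
\begin{equation}\label{eq:clt}
\big(A_n^{-1}(\hat\theta_n-\theta_0)\big)_\star\dto N_{\mathfrak p^0}(0,\mathfrak G\,\Gamma^{-1}\mathfrak G').
\end{equation}
When $G=\Gamma$, the covariance matrix is $(J\Gamma J')^{-1}$.
\end{theorem}

Suppose that C1 holds and that the nonzero coordinates are listed first in each group. Then $\mathfrak G$ is block diagonal with blocks $\big({\bf I}\ \ (G^{ii}_{\star\star})^{-1}G^{ii}_{\star\bullet}\big)$, and for $G=\Gamma$ we have
$$(J\Gamma J')^{-1}=\diag\big((\Gamma^{11}_{\star\star})^{-1},\dots,(\Gamma^{mm}_{\star\star})^{-1}\big).$$
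These are the matrices in Theorem 3 of \cite{dgi}.

\begin{remark}\label{rem:A0}
The assumption that $\theta_0$ is interior is not printed in Theorems 2 and 3 of \cite{dgi}. It is stated in Section 4 of that paper and in the sequel \cite{dgi2}. It is automatic when A3 holds and $\tilde\theta_n\in\overline\Theta$: otherwise a supporting hyperplane would give $i$ and $v\ne0$ with $v'(\tilde\theta_n^i-\theta_0^i)/r_n^i\le0$ for all $n$, which contradicts A3.

Without A0, both Theorem \ref{th:sc} and \eqref{eq:lin} are false, even under C1 and B3. Take $m=1$, $q_1=1$, $r=r_n^1=1/n$, weights $1$ and $r^{-s}$ with $s>1$, and
$$\Theta=\{(x,y):(x-1)^2\le y\le1\},\quad\theta_0=(1,0),\quad\tilde\theta_n=(1+r,r^2),\quad\hat G_n=r^{-2}{\bf I}_2.$$
Then C1, A2 and B1--B3 hold, $\mathcal F_n(\theta_0)=2+r^2$ and $\mathcal F_n(\tilde\theta_n)=1+r+r^{2-s}$. Write $\hat\theta_n=(\hat x,\hat y)$. For $s=3/2$ and large $n$ we get $\hat\theta_n\ne\theta_0$, hence $\hat y\ne0$. For $s=3$ we get $(\hat x-1)^2\le\hat y\le3r^3$, so $(\hat x-1)/r\to0$ although $\mathfrak Gz_n=1$. The failure of selection at the boundary is studied in depth in \cite{yy}.
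\end{remark}

\begin{remark}
If $\mathfrak G$ is random, \eqref{eq:clt} has to be read as a normal mixture. In this form it follows at once from \eqref{eq:lin}, provided A3 is read as $(z_n,\mathfrak G)\dto(Z,\mathfrak G)$ with $Z$ independent of $\mathfrak G$. Marginal convergence is not enough. For instance, let $\theta_0=(1,0)$ and $z_n\pto Z\sim N_2(0,{\bf I}_2)$, and let $G$ have unit diagonal and off-diagonal entries $\frac12\operatorname{sgn}Z_2$. By \eqref{eq:lin} the limit is $Z_1+\frac12|Z_2|$, which is not centered.
\end{remark}

\begin{remark}\label{rem:weights}
Consider the weights of \cite{zou}, with $\delta_i>0$ and positive constants $c_n^i$ such that
\begin{equation}\label{eq:weights}
\lambda^i_{n,j}=c_n^i|\tilde\theta^i_{n,j}|^{-\delta_i},\qquad r_n^ic_n^i\longrightarrow0,\qquad(r_n^i)^{q_i-\delta_i}c_n^i\longrightarrow\infty.
\end{equation}
Under A2 they satisfy B2 and B3$'$. Indeed $1/\tilde\theta^i_{n,j}=O_p(1)$ if $\theta^i_{0,j}\neq0$, and $\tilde\theta^i_{n,j}=O_p(r_n^i)$ otherwise.
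\end{remark}

\section{Application to stochastic differential equations}\label{sec4}

The motivating example of \cite{dgi} is an ergodic diffusion
$$\de X_t=b(X_t,\alpha)\de t+\sigma(X_t,\beta)\de W_t,$$
observed at times $0,\Delta_n,\dots,n\Delta_n$. Here $\Delta_n\to0$, and $n\Delta_n\ge n^\eta$ for some $\eta>0$ and all large $n$. The true value of $\theta=(\alpha,\beta)$ is interior to $\Theta$, and the two groups have rates $r_n^1=(n\Delta_n)^{-1/2}$ and $r_n^2=n^{-1/2}$. The process enters only through two properties of the initial estimator:
\begin{itemize}
\item[(i)] A3 holds with $\Gamma=\diag(\Gamma^{11},\Gamma^{22})$, the asymptotic Fisher information;
\item[(ii)] $\sup_n\mathbb E|z_n|^s<\infty$ for all $s\ge1$.
\end{itemize}
As in \cite{dgi}, these are inputs. See \cite{yos} and \cite{uch} for regularity and sampling conditions under which quasi-maximum likelihood estimators satisfy them. We recover Theorem 4 of \cite{dgi}.

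\begin{theorem}\label{th:sde}
Assume (i), \eqref{eq:weights} and $\hat{\mathfrak D}_n\pto\Gamma$. Then $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ satisfies $A_n^{-1}(\hat\theta_n-\theta_0)=O_p(1)$, $P(\hat\theta_{n\bullet}=0)\to1$ and
$$\big(\sqrt{n\Delta_n}(\hat\alpha_n-\alpha_0)_\star,\sqrt n(\hat\beta_n-\beta_0)_\star\big)\dto N_{\mathfrak p^0}\big(0,\diag((\Gamma^{11}_{\star\star})^{-1},(\Gamma^{22}_{\star\star})^{-1})\big).$$
If moreover (ii) holds and $\hat{\mathfrak D}_n$, $\hat{\mathfrak D}_n^{-1}$ are bounded in $L^s$ for every $s\geq1$, then so is $A_n^{-1}(\hat\theta_n-\theta_0)$.
\end{theorem}

\section{Proofs}\label{sec5}

Fix $n$ and a sample point, and drop the index $n$. Number the coordinates $k=1,\dots,\mathfrak p$, write $r_k,q_k,\lambda_k$ for their rates, exponents and weights, and let $S:=\{k:\theta_{0,k}\ne0\}$. Put $u:=A^{-1}(\hat\theta-\theta_0)$.

We use the inner product $\langle x,y\rangle:=x'\hat{\mathfrak D}y$, its norm $\|\cdot\|$, and the corresponding orthogonal projection $\Pi$ onto $V$. At $\theta=\theta_0+Ax$ the quadratic term of \eqref{eq:obj} equals $\|x-z\|^2$, so $\Pi z$ is the rescaled error of the oracle least squares estimator. If $\rho_{\min},\rho_{\max}$ are the extreme eigenvalues of $\hat{\mathfrak D}$ and $\kappa:=\max(\rho_{\max},\mathfrak p/\rho_{\min})^{1/2}$, then
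$$\kappa^{-1}|x|_1\le\|x\|\le\kappa|x|_1,\qquad\text{where }|x|_1:=\textstyle\sum_k|x_k|.$$
Define
$$\varepsilon:=\kappa\max_{k\in S}r_k\lambda_k|\theta_{0,k}|^{q_k-1},\qquad\mu:=\min_{k\notin S}r_k^{q_k}\lambda_k,\qquad R:=2(\|z\|+\varepsilon),$$
and the ball
$$K:=\{x\in V:\|x-\Pi z\|\le\varepsilon\}.$$
Call $w\in V$ \emph{admissible} if $\theta:=\theta_0+Aw$ belongs to $\overline\Theta$ and $|\theta_k|\ge|\theta_{0,k}|/2$ for all $k\in S$.

\begin{lemma}\label{lem}
We always have $\|u\|\le R$. If every point of $K$ is admissible and $\mu>R\max(R,\kappa)$, then $u\in K$.
\end{lemma}

\begin{proof}
Let $w$ be admissible and $h:=u-w$. Let $d:=\|u-\Pi u\|=\|h-\Pi h\|$ be the distance from $u$ to $V$. Since $1-t^q\le|1-t|$ for $t\ge0$ and $0<q\le1$, we have
\begin{equation}\label{eq:scalar}
|y|^q-|x|^q\le|y|^{q-1}|y-x|,\qquad x\in\re,\ y\ne0.
\end{equation}
Move from $\hat\theta$ to $\theta_0+Aw$. By \eqref{eq:scalar} with $y=\theta_{0,k}+r_kw_k$ and $x=\hat\theta_k$, the penalty on $S$ increases by at most
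$$\sum_{k\in S}2\lambda_k|\theta_{0,k}|^{q_k-1}r_k|h_k|\le2\varepsilon\|h\|.$$
Since $t^q\ge\min(1,t)$ and $d\le\kappa|u_\bullet|_1$, the penalty outside $S$ decreases by
$$\sum_{k\notin S}\lambda_k|r_ku_k|^{q_k}\ge\mu\min(1,|u_\bullet|_1)\ge\mu\min(1,d/\kappa).$$
The quadratic term decreases by $\|u-z\|^2-\|w-z\|^2=\|h\|^2-2\langle h,z-w\rangle$. As $\hat\theta$ is a minimizer,
\begin{equation}\label{eq:basic}
\|h\|^2+\mu\min(1,d/\kappa)\le2\langle h,z-w\rangle+2\varepsilon\|h\|.
\end{equation}
The point $w=0$ is always admissible and gives $\|u\|\le R$.

For the second assertion, let $w$ be the point of $K$ nearest to $\Pi u$. Either $\Pi h=\Pi u-w$ vanishes, or $w-\Pi z=\varepsilon\,\Pi h/\|\Pi h\|$. In both cases, as $w-\Pi z\in V$,
$$\langle h,w-\Pi z\rangle=\varepsilon\|\Pi h\|\ge\varepsilon(\|h\|-d).$$
Also $\langle h,z-\Pi z\rangle=\langle h-\Pi h,z\rangle\le d\|z\|$. Subtracting, we get $2\langle h,z-w\rangle\le Rd-2\varepsilon\|h\|$, so \eqref{eq:basic} yields
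\begin{equation}\label{eq:key}
\|h\|^2+\mu\min(1,d/\kappa)\le Rd.
\end{equation}
Since $d\le\|h\|$, the first term shows that $d\le R$. If $d>0$, the second term shows that $\mu\le R\max(d,\kappa)\le R\max(R,\kappa)$, contrary to the hypothesis. Hence $d=0$, and \eqref{eq:key} gives $u=w\in K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
A1 gives $\kappa=O_p(1)$, and then A2 and B1 give $R=O_p(1)$. By Lemma \ref{lem}, $|u|_1\le\kappa R=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sc}]
Every $w\in K$ has $\|w\|\le R$, so $\sup_{w\in K}|Aw|_1\le\kappa R\max_kr_k=o_p(1)$. By A0, all points of $K$ are admissible with probability tending to one. By B3$'$ we have $\mu\pto\infty$, while $R\max(R,\kappa)=O_p(1)$. Lemma \ref{lem} therefore gives
\begin{equation}\label{eq:inK}
P(u\in K)\longrightarrow1.
\end{equation}
On this event $u\in V$, that is, $\hat\theta_\bullet=0$.
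\end{proof}

\begin{proof}[Proof of Theorem \ref{th:an}]
B2 implies B1 and $\kappa\varepsilon=o_p(1)$, so \eqref{eq:inK} gives $u-\Pi z=o_p(1)$. The normal equations $J\hat{\mathfrak D}(z-\Pi z)=0$, together with $\Pi z=J'J\Pi z$, A1 and A2, give
$$J\Pi z=(J\hat{\mathfrak D}J')^{-1}J\hat{\mathfrak D}z=\mathfrak Gz+o_p(1).$$
This proves \eqref{eq:lin}, and \eqref{eq:clt} follows by Slutsky's lemma. If $G=\Gamma$, then
\[\mathfrak G\,\Gamma^{-1}\mathfrak G'=(J\Gamma J')^{-1}J\Gamma J'(J\Gamma J')^{-1}=(J\Gamma J')^{-1}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sde}]
The first three assertions follow from Theorems \ref{th:cons}--\ref{th:an} and Remark \ref{rem:weights}. For the moments we may assume that $n$ is large, since $\Theta$ is bounded. Then $n^{-1/2}\le r_k\le n^{-\eta/2}$ for all $k$. Below, $C$ denotes positive nonrandom constants which do not depend on $n$.

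If $|\tilde\theta_k|\ge|\theta_{0,k}|/2$ for all $k\in S$, then \eqref{eq:weights} gives $\varepsilon\le C\kappa$, so $|u|_1\le\kappa R\le C\kappa^2(1+|z|_1)$. Otherwise $r_k|z_k|\ge|\theta_{0,k}|/2$ for some $k\in S$, so $n^{\eta/2}\le C|z|_1$, while $|u|_1\le C\sqrt n$ because $\Theta$ is bounded. In both cases
$$|u|_1\le C\kappa^2(1+|z|_1)+C|z|_1^{1/\eta}.$$
By assumption $\kappa$ and $z$ are bounded in every $L^s$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\end{document}
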